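# FIXED THRESHOLDS CAN COST DOUBLY EXPONENTIALLY MANY SAMPLES IN GAUSSIAN GENERALIZED LINEAR BANDITS WITH 1-BIT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each arm of a generalized linear bandit reports only whether its reward lies below a fixed threshold, the censored Fisher information has been proposed as the quantity that governs best arm identification. We determine how far this description can fail for Gaussian rewards with unknown means and variances, whose bounded natural parameters are linear in $\theta\in\mathbb R^m$. We construct an identifiable instance with $2m+1$ arms, constant-precision features and constant gaps. Its bits retain a constant fraction of the full Fisher information at every parameter, yet every PAC strategy needs $2^{2^{\Omega(m)}}\log(1/\delta)$ pulls. For identifiable instances with rational data and bounded thresholds, we prove an upper bound that matches up to the constant in the top exponent. We then let the learner choose the fixed thresholds. If some parameter, thresholds and allocation give an information matrix with least eigenvalue $I>0$, then a single threshold vector achieves $e^{O(m^2)}I^{-m}\epsilon^{-2}\log(1/\delta)$ pulls at all parameters. For $m\ge3$, the exponent of $1/I$ cannot be lowered below $m-2$.

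**Keywords:** best arm identification, 1-bit feedback, lower bounds, identifiability, threshold design.

## 1 INTRODUCTION

Suppose that pulling arm $k$ generates a reward $Y_k$ but reveals only $G_k=\mathbf 1\{Y_k\le\gamma_k\}$, for a threshold $\gamma_k$ that never changes. The reward laws belong to an exponential family and share an unknown parameter $\theta\in\mathbb R^m$. The learner wants an arm whose mean is within $\epsilon$ of the best. Anonymous (2027) introduce this problem and state sample-complexity bounds in terms of the censored Fisher information. They also suggest that fixed thresholds may lose a constant against instance-optimal ones. We ask: *How large can the cost of fixed thresholds be when the Fisher information is good?*

The question matters whenever a threshold is set before data arrive, as with a hard-wired comparator. We study it for Gaussian rewards whose means and variances both depend on $\theta$. Each arm then has two natural parameters, and its bit measures one nonlinear function of them.

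The Fisher information controls whether nearby parameters can be told apart. A correct strategy must also exclude distant parameters that have a different best arm. We show that such a parameter can match the true bit probabilities to doubly exponential accuracy without matching them exactly. Choosing the thresholds with care removes one exponential, but in general not the second.

### 1.1 Related Work

#### 1.1.1 Lower Bounds for Generalized Linear Bandits

Kazerouni & Wein (2021) study best arm identification in generalized linear bandits with observed rewards. Anonymous (2027), the work closest to ours, extend their approach to thresholded rewards. We use the change-of-measure inequality of Kaufmann et al. (2016), and our contribution lies in the alternatives to which it is applied.

Jun et al. (2021) show that logistic bandits can require exponentially many pulls in the dimension. That cost comes from saturation of the link and does not appear in the asymptotic coefficient of $\log(1/\delta)$. Our doubly exponential factor multiplies $\log(1/\delta)$, and it arises with all bit probabilities bounded away from zero and one.

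#### 1.1.2 Bandits and Estimation with One-Bit Observations

Lau & Scarlett (2025) and Luong et al. (2026) allow the query to change between pulls. In the finite-variance model of the latter, one bit costs a logarithmic factor. Shah et al. (2025) derive the censored Fisher information and the asymptotics of maximum likelihood. Kipnis & Duchi (2022) and Kumar & Vatedka (2025) compare adaptive and nonadaptive thresholds for a single distribution. The distinction between local and global identification is classical (Rothenberg, 1971). Our main example is identifiable in both senses.

#### 1.1.3 Algebraic and Geometric Tools

Repeated squaring is a standard way to produce doubly exponentially small solutions of polynomial systems; see Example 13 of Jeronimo et al. (2013), whose separation theorem we also use. The difficulty here is to realize it with Gaussian bits while keeping the model identifiable and well conditioned on the whole parameter set. Our threshold rule borrows an idea from the polynomial plank theorems of Ortega-Moreno (2021), Zhao (2022) and Glazyrin et al. (2021): maximize a weighted polynomial to stay away from its zeros.

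### 1.2 Our Contributions and Paper Outline

All results concern the bounded Gaussian model of Assumption 1.

- **A doubly exponential law for given thresholds.** Identifiability, constant gaps and uniformly near-optimal Fisher information are compatible with sample complexity at least $10^{2^{m-1}}\log(1/(2.4\delta))$ (Theorem 5). Under identifiability alone, the dependence on the tolerance can be $\epsilon^{-2^m}$ or worse (Theorem 6). For rational data and bounded thresholds, both bounds are tight up to the constant in the top exponent (Theorem 7).

- **The limit of threshold optimization.** If the information matrix is nonsingular for some parameter and some thresholds, then one threshold vector identifies every parameter. Up to a factor $e^{O(m^2)}$, its cost is at most the $m$-th power of the inverse information (Theorem 8). At small tolerance, the power $m-2$ can be necessary for every threshold vector (Theorem 9). Keeping the information nonsingular everywhere can force a threshold far into the tail (Proposition 10).

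Section 2 fixes the model, Section 3 gives the constructions, and Section 4 states the results. Section 5 concludes. Complete proofs are in the appendix.

## 2 PROBLEM SETUP

Arm $k\in[K]$ has a known feature matrix $V_k\in\mathbb R^{2\times m}$ with rows $a_k^\top,b_k^\top$. Its reward has density
$$h(y)\exp\big(\langle V_k\theta,T_y\rangle-\phi(V_k\theta)\big),\qquad h(y)=e^{-y^2/2},\quad T_y=(y,-y^2/2).$$
Thus $Y_k\sim\mathcal N(\mu_k,1/\lambda_k)$, where
$$\nu_k=a_k^\top\theta,\qquad \lambda_k=1+b_k^\top\theta,\qquad \mu_k=\nu_k/\lambda_k .$$

**Assumption 1 (Boundedness).** The parameter set $\Theta$ is the closed Euclidean unit ball, and $\|V_k\|_{\rm op}\le1/2$ for all $k$.

Throughout, $c,C>0$ denote absolute constants that may change between occurrences. Assumption 1 gives $\lambda_k\in[1/2,3/2]$ and $|\mu_k|\le1$. The eigenvalues of $\nabla^2\phi$ lie in $[c,C]$ at every natural parameter that can occur. On this range, the regularity constants of Anonymous (2027) are therefore absolute.

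Let $\Phi$ be the standard normal distribution function. Then $\Pr_\theta(G_k=1)=\Phi(z_k(\theta))$, where
$$z_k(\theta)=\sqrt{\lambda_k}\,(\gamma_k-\mu_k)=\frac{\gamma_k\lambda_k-\nu_k}{\sqrt{\lambda_k}} \tag{1}$$
is the *probit* of arm $k$. An arm *agrees* at two parameters if its probits there are equal. The censored and uncensored Fisher matrices are
$$J_k=\psi(z_k)\nabla z_k\nabla z_k^\top,\qquad F_k=V_k^\top\nabla^2\phi(V_k\theta)V_k,$$
where $\psi=(\Phi')^2/(\Phi(1-\Phi))$.

**Definition 2.** Let $0<\epsilon\le1$ and $0<\delta\le1/4$. Arm $k$ is *$\epsilon$-good* if $\max_j\mu_j-\mu_k<\epsilon$. A sequential strategy is *$(\epsilon,\delta)$-PAC* if, for every $\theta\in\Theta$, its stopping time $\tau$ is almost surely finite and it returns an $\epsilon$-good arm with probability at least $1-\delta$. For thresholds $\gamma$, put
$$N_\gamma(\epsilon,\delta)=\inf_{\text{PAC strategies}}\ \sup_{\theta\in\Theta}\mathbb E_\theta[\tau],\qquad L_\delta=\log\frac1{2.4\delta}.$$

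**Definition 3.** The thresholds are *identifying* if $z=(z_1,\dots,z_K)$ is injective on $\Theta$. An instance has *denominator $q\in\mathbb N$* if all feature entries and thresholds lie in $q^{-1}\mathbb Z$. The information under instance-optimal thresholds is
$$I(\theta)=\sup_{\gamma\in\mathbb R^K}\ \max_{w}\ \lambda_{\min}\Big(\sum_kw_kJ_k(\theta)\Big),\qquad I^\star=\sup_{\theta\in\Theta}I(\theta),$$
where $w$ ranges over probability vectors.

For comparison, the problem is easy if each arm may use *two* thresholds (cf. Kumar & Vatedka, 2025). The probits $z_k^\pm$ at thresholds $\pm1$ satisfy $\mu_k=-(z_k^++z_k^-)/(z_k^+-z_k^-)$. They are bounded, and the denominator is at least $\sqrt2$. Hoeffding's inequality then gives a PAC strategy with
$$CK\epsilon^{-2}\log(K/\delta) \tag{2}$$
one-bit pulls, on every instance in this paper.

## 3 THE PROPOSED CONSTRUCTIONS

To describe examples, we put $n=m-1$ and use the coordinates $(t,x_1,\dots,x_n)=\theta/3$. They range over the ball of radius $1/3$. Assumption 1 holds if each map $(t,x)\mapsto(\nu_k,\lambda_k-1)$ has operator norm at most $3/2$.

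### 3.1 Arms That Square

Let $g(y)=\sqrt{1+y}+1/\sqrt{1+y}$, and let $H\ge10$ be an integer. In every row below, the map $(t,x)\mapsto(\nu,\lambda-1)$ has Frobenius norm at most $3/2$.

| Arm | $\nu$ | $\lambda$ | $\gamma$ | Probit $z$ |
|---|---|---|---|---|
| $\mathsf A_i$, $1\le i\le n$ | $x_i$ | $1+t$ | $0$ | $-x_i/\sqrt{1+t}$ |
| $\mathsf B_i$, $1\le i<n$ | $x_i+x_{i+1}/2$ | $1+x_i$ | $2$ | $g(x_i)-x_{i+1}/(2\sqrt{1+x_i})$ |
| $\mathsf E$ | $x_n$ | $1$ | $0$ | $-x_n$ |
| $\mathsf S_\pm$ | $\pm\frac{24}{25}t$ | $1\pm t$ | $\frac{49}{25}$ | $\sqrt{1\pm t}+\frac{24}{25}/\sqrt{1\pm t}$ |
| $\mathsf S_0$ | $x_1-t/(4H)$ | $1$ | $0$ | $t/(4H)-x_1$ |
| $\mathsf P_+$ | $t$ | $1+t$ | $2$ | $g(t)$ |
| $\mathsf P_-$ | $-t+x_1/2$ | $1-t$ | $2$ | $g(-t)-x_1/(2\sqrt{1-t})$ |

**Instance I** consists of the arms $\mathsf A_i,\mathsf B_i,\mathsf E,\mathsf S_+,\mathsf S_-,\mathsf S_0$. It has $2m+1$ arms and denominator $300H$.

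**Instance II** consists of the arms $\mathsf A_i,\mathsf B_i,\mathsf E,\mathsf P_+,\mathsf P_-$. It has $2m$ arms and denominator $6$.

In Instance I, the probits of $\mathsf S_\pm$ trace a plane curve that has nonvanishing speed and crosses itself once. At the crossing, the arms $\mathsf A_i$ force two competing values of $x$ to be proportional. Arm $\mathsf S_0$ fixes $x_1$, and each $\mathsf B_i$ forces $x_{i+1}$ to be of order $x_i^2$. Only $\mathsf E$ is left to separate the two parameters.

### 3.2 Arms That Amplify Under All Thresholds

Let $M\ge1$ and set $x_{-1}=x_0=0$. **Instance III** has the $m$ arms
$$\nu_k=t+x_k/M,\qquad \lambda_k=1+x_{k-1},\qquad k=0,\dots,n. \tag{3}$$
The two rows of each map are orthogonal and have norm at most $\sqrt2$, so Assumption 1 holds. The thresholds are left to the learner.

The choice $\gamma_k=-\mu_k$ makes arm $k$ locally insensitive to its variance, but it depends on the unknown $t$. A mismatched threshold passes errors in $x_{k-1}$ on to $x_k$, multiplied by a factor proportional to $M$.

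### 3.3 Threshold Selection

Our positive result rests on an exact formula for differences of probits. Write $r_k(s)=sb_k-2a_k$.

**Lemma 4 (Secant identity).** *For $\theta,\theta'\in\Theta$, put $u=\sqrt{\lambda_k(\theta)}$, $u'=\sqrt{\lambda_k(\theta')}$ and $\bar\mu_k=(u\mu_k(\theta)+u'\mu_k(\theta'))/(u+u')$. Then*
$$(u+u')\big(z_k(\theta')-z_k(\theta)\big)=r_k(\gamma_k+\bar\mu_k)^\top(\theta'-\theta). \tag{4}$$
*Moreover, $\nabla z_k=r_k(\gamma_k+\mu_k)/(2\sqrt{\lambda_k})$.*

*Proof.* Drop the index $k$. Since $\nu=u^2\mu$, the right side of (4) is
$$\gamma(u'^2-u^2)+(u'-u)(u\mu+u'\mu')-2(u'^2\mu'-u^2\mu).$$
This equals $(u+u')[u'(\gamma-\mu')-u(\gamma-\mu)]$. The gradient follows by differentiating (1). □

Since $|\bar\mu_k|\le1$, it suffices to keep a determinant away from zero on a cube centered at $\gamma$. For a set $\mathcal S$ of $m$ arms, let $D_{\mathcal S}(s)=\det[r_k(s_k)]_{k\in\mathcal S}$. Our rule is
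$$(\mathcal S,\gamma_{\mathcal S})\in\arg\max_{|\mathcal S|=m,\ s\in\mathbb R^{\mathcal S}}\ \frac{|D_{\mathcal S}(s)|}{\prod_{k\in\mathcal S}\big(1+s_k^2/(4m)^2\big)}. \tag{5}$$
The remaining arms receive threshold zero and are never pulled.

## 4 THEORETICAL GUARANTEES

### 4.1 Given Thresholds

**Theorem 5 (Doubly exponential lower bound).** *For all $m\ge2$ and integers $H\ge10$, Instance I has the following properties.*

1. *Its thresholds are identifying.*
2. *On all of $\Theta$, $|z_k|\le4$ and $\lambda_{\min}(\sum_kJ_k)\ge c$. For each arm $k$ there is a set $\mathcal S_k$ of at most four arms such that $F_k\preceq C\sum_{j\in\mathcal S_k}J_j$ on all of $\Theta$.*
3. *There is an interior parameter $\theta^*$ at which the best arm leads all others by at least $1/12$. For $\epsilon\le1/20$, every $(\epsilon,\delta)$-PAC strategy satisfies*
$$\mathbb E_{\theta^*}[\tau]\ge H^{2^{m-1}}L_\delta .$$

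Part 2 says that every allocation of full observations is matched in Fisher information, up to an absolute constant, by an allocation of bits. No other thresholds can therefore improve the attainable Fisher information by more than a constant.

Take $H=10$ and $\epsilon=1/20$. Appendix A.7 shows that the hardness $\mathcal H_\epsilon$ of Anonymous (2027) is then $O(m)$, and that their design constant $\lambda_1$ is bounded below. Apart from its confidence-radius parameters, the upper bound in their Theorem 6 becomes $O(m^2\log^2(1/\delta))$. No PAC strategy satisfies a bound of this order on Instance I.

**Theorem 6 (Slow rates).** *For all $m\ge2$, the thresholds of Instance II are identifying, and for $\epsilon\le1/100$,*
$$N_\gamma(\epsilon,\delta)\ge(4\epsilon)^{-2^m}L_\delta .$$

**Theorem 7 (Matching upper bound).** *Every instance satisfying Assumption 1, with denominator $q$ and identifying thresholds in $[-2,2]$, has*
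$$N_\gamma(\epsilon,\delta)\le(2Kq/\epsilon)^{2^{Cm}}\log(1/\delta).$$

Within this class, the worst-case exponents of both $q$ and $1/\epsilon$ are thus $2^{\Theta(m)}$. For $q=3000$, $K=2m+1$ and $\epsilon=1/20$, the worst-case sample complexity is $2^{2^{\Theta(m)}}\log(1/\delta)$.

### 4.2 Optimized Thresholds

**Theorem 8 (Upper bound for designed thresholds).** *Suppose Assumption 1 holds. If $I^\star=0$, no thresholds are identifying. If $I^\star>0$, rule (5) gives identifying thresholds $\gamma\in[-4m,4m]^K$ for which $\sum_kJ_k$ is nonsingular on all of $\Theta$ and*
$$N_\gamma(\epsilon,\delta)\le e^{Cm^2}(I^\star)^{-m}\epsilon^{-2}\log(1/\delta).$$

**Theorem 9 (Lower bound for all thresholds).** *Let $m\ge3$ and $M\ge1$. In Instance III, every threshold vector is identifying, and $I(\theta)\ge c/(mM)^2$ for all $\theta\in\Theta$. Nevertheless, for $\epsilon\le c/(m^2M)$,*
$$\inf_{\gamma\in\mathbb R^K}N_\gamma(\epsilon,\delta)\ge(cM)^{2(m-2)}\epsilon^{-2}L_\delta .$$

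Letting $M\to\infty$ shows that the exponent $m$ in Theorem 8 cannot be replaced by any number below $m-2$, even with an arbitrary prefactor depending on $m$. Taking $M$ to be a large absolute constant shows that every fixed threshold vector is exponentially worse than the two-threshold bound (2).

The factor $e^{Cm^2}$ in Theorem 8 comes from placing thresholds in the tails. Some tail placement is necessary for the theorem's nonsingularity conclusion.

**Proposition 10 (Tail thresholds).** *For all sufficiently large $m$, there are $m$ arms satisfying Assumption 1 and $I^\star>0$ with the following property. Whenever $\|\gamma\|_\infty\le c\sqrt{m/\log m}$, the matrix $\sum_kJ_k(\theta)$ is singular at some $\theta\in\Theta$.*

## 5 CONCLUSION

With unknown Gaussian variances and one fixed threshold per arm, the censored Fisher information can underestimate the sample complexity by a doubly exponential factor. Even the best fixed thresholds can pay nearly the $m$-th power of the inverse instance-optimal information. A polynomial guarantee therefore needs a further assumption, such as quantitative separation of distant parameters, or access to a second threshold.

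## REFERENCES

Anonymous. Best arm identification in generalized linear bandits with 1-bit feedback. Under review at *ICLR*, 2027.

F. J. Dyson. Statistical theory of the energy levels of complex systems. I. *Journal of Mathematical Physics*, 3:140–156, 1962.

A. Glazyrin, R. Karasev, and A. Polyanskii. Covering by planks and avoiding zeros of polynomials. arXiv:2112.05382, 2021.

G. Jeronimo, D. Perrucci, and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization*, 23(1):241–255, 2013. arXiv:1112.0544.

K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to linear bandits. In *ICML*, 2021. arXiv:2011.11222.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42, 2016.

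A. Kazerouni and L. M. Wein. Best arm identification in generalized linear bandits. *Operations Research Letters*, 49(3):365–371, 2021.

A. Kipnis and J. C. Duchi. Mean estimation from one-bit measurements. *IEEE Transactions on Information Theory*, 2022. arXiv:1901.03403.

R. Kumar and S. Vatedka. One-bit distributed mean estimation with unknown variance. arXiv:2501.18502, 2025.

I. Lau and J. Scarlett. Quantile multi-armed bandits with 1-bit feedback. In *Algorithmic Learning Theory*, pp. 664–699, 2025.

K. Luong, D. T. Son, H. Ta, H. T. Tran, and T. Q. Dam. Nearly optimal fixed-confidence best-arm identification with 1-bit feedback. arXiv:2610.02771, 2026.

O. Ortega-Moreno. An optimal plank theorem. *Proceedings of the American Mathematical Society*, 149(3):1225–1237, 2021.

T. J. Rothenberg. Identification in parametric models. *Econometrica*, 39(3):577–591, 1971.

J. Shah, M. Cardone, C. Rush, and A. Dytso. Generalized linear models with 1-bit measurements: Asymptotics of the maximum likelihood estimator. In *ICASSP*, 2025.

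Y. Zhao. Exploring a planet, revisited. *American Mathematical Monthly*, 129(7):678–680, 2022.

## A DETAILED THEORETICAL ANALYSIS

### A.1 From Probits to Sample Complexity

The next two lemmas are standard reductions.

**Lemma 11.** *If no arm is $\epsilon$-good at both $\theta$ and $\theta'$, then every $(\epsilon,\delta)$-PAC strategy satisfies*
$$\mathbb E_\theta[\tau]\ge 2L_\delta\,\|z(\theta)-z(\theta')\|_\infty^{-2}.$$

*Proof.* The event that the output is $\epsilon$-good at $\theta$ has probability at least $1-\delta$ under $\theta$ and at most $\delta$ under $\theta'$. Let $\tau_k$ count the pulls of arm $k$, and let $\mathrm{kl}$ denote Bernoulli relative entropy. Lemma 1 of Kaufmann et al. (2016) gives
$$\sum_k\mathbb E_\theta[\tau_k]\,\mathrm{kl}\big(\Phi(z_k(\theta)),\Phi(z_k(\theta'))\big)\ge\mathrm{kl}(1-\delta,\delta)\ge L_\delta.$$
A Bernoulli variable with mean $\Phi(z)$ is the indicator that an $\mathcal N(z,1)$ variable is positive. By data processing, $\mathrm{kl}(\Phi(z),\Phi(z'))\le(z-z')^2/2$. □

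**Lemma 12.** *Let $\mathcal S$ be a set of arms with $|z_k|\le Z$ on $\Theta$. Suppose that $\max_{k\in\mathcal S}|z_k(\theta)-z_k(\theta')|\ge\zeta>0$ whenever $\|\theta-\theta'\|\ge\epsilon/4$. Then*
$$N_\gamma(\epsilon,\delta)\le|\mathcal S|\,\big\lceil4\pi e^{Z^2}\zeta^{-2}\log(2|\mathcal S|/\delta)\big\rceil .$$

*Proof.* Put $\omega=\zeta\Phi'(Z)$, and pull each arm of $\mathcal S$ exactly $\lceil2\omega^{-2}\log(2|\mathcal S|/\delta)\rceil$ times. By Hoeffding's inequality, with probability at least $1-\delta$ every empirical frequency has error less than $\omega/2$.

Let $\hat\theta\in\Theta$ minimize the largest discrepancy between model probabilities and empirical frequencies. On the event above, the probabilities at $\hat\theta$ and $\theta$ differ by less than $\omega$ on $\mathcal S$. The probits then differ by less than $\zeta$, so $\|\hat\theta-\theta\|<\epsilon/4$.

Finally, $\|\nabla\mu_k\|=\|a_k-\mu_kb_k\|/\lambda_k\le\sqrt2$. A best arm at $\hat\theta$ therefore has gap at most $2\sqrt2\,\epsilon/4<\epsilon$ at $\theta$. □

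### A.2 The Doubly Exponential Lower Bounds

**Lemma 13 (Squaring).** *Let $-1/3\le t<t'\le1/3$ and $\rho=\sqrt{(1+t')/(1+t)}\in(1,\sqrt2]$. There is a function $f_\rho$ with $0<f_\rho(y)\le2y^2$ for $y>0$ such that the following hold for the points $(t,x)$ and $(t',x')$.*

1. *All arms $\mathsf A_i$ agree if and only if $x'=\rho x$.*
2. *Suppose $x'=\rho x$ and $x_1>0$. All arms $\mathsf B_i$ agree if and only if $x_{i+1}=f_\rho(x_i)$ for all $i<n$. In that case the probits of $\mathsf E$ differ by a nonzero amount of size at most $(2x_1)^{2^{n-1}}$.*
3. *In the case described in part 2, suppose also that $x_1\le1/20$ and $|t|,|t'|\le7/25$. Then both points are interior, and at both points the means of $\mathsf A_i,\mathsf B_i,\mathsf E$ lie in $[0,3x_1]$.*

*Proof.* Part 1 is read from the table.

If $x'=\rho x$ and $x_i=y>0$, then $\mathsf B_i$ agrees exactly when $x_{i+1}$ equals
$$f_\rho(y):=\frac{2g(\rho y)-2g(y)}{\rho/\sqrt{1+\rho y}-1/\sqrt{1+y}} .$$
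We have
$$\frac{d}{dr}\,2g(ry)=\frac{ry^2}{(1+ry)^{3/2}},\qquad \frac d{dr}\,\frac r{\sqrt{1+ry}}=\frac{1+ry/2}{(1+ry)^{3/2}}>0.$$
Cauchy's mean value theorem gives $f_\rho(y)=ry^2/(1+ry/2)$ for some $r\in(1,\rho)$. Hence $0<f_\rho(y)\le2y^2$.

By induction, every $x_i$ is positive and $2x_{i+1}\le(2x_i)^2$. The probits of $\mathsf E$ differ by $(\rho-1)x_n$. This proves part 2.

In part 3 we have $x_{i+1}\le x_i/10$, so $\|x\|^2\le\|x'\|^2\le3x_1^2$. Both points are interior because $(7/25)^2+3/400<1/9$. Each listed mean is nonnegative and at most $\frac32\rho x_1\le3x_1$. □

We also use the following fact. For distinct $u,u'>0$, the equality $u+\beta/u=u'+\beta/u'$ holds exactly when $uu'=\beta$.

**Proof of Theorem 5.**

*Identifiability.* Suppose all arms agree at $(t,x)$ and $(t',x')$, with $t\le t'$. If $t=t'$, the arms $\mathsf A_i$ give $x=x'$.

If $t<t'$, agreement of $\mathsf S_+$ and $\mathsf S_-$ is equivalent to
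$$(1+t)(1+t')=(1-t)(1-t')=(24/25)^2.$$
This holds exactly when $t=-7/25$ and $t'=7/25$, and then $\rho=4/3$. Given $x'=\rho x$, arm $\mathsf S_0$ agrees exactly when $x_1/3=(t'-t)/(4H)$, that is,
$$x_1=\frac{21}{50H}. \tag{6}$$
Since $x_1>0$, Lemma 13 shows that $\mathsf E$ disagrees. This is a contradiction.

*Information.* By (1), $|z_k|\le3\sqrt{3/2}<4$, so $\psi(z_k)\ge c$. Let $v=(v_0,\dots,v_n)$ be a direction in the coordinates $(t,x)$. Then
$$\partial_vz_{\mathsf S_\pm}=\frac{t\pm1/25}{2(1\pm t)^{3/2}}\,v_0,\qquad v_i=-\sqrt{1+t}\;\partial_vz_{\mathsf A_i}+\frac{x_iv_0}{2(1+t)} .$$
At least one of $|t\pm1/25|$ is at least $1/25$. Therefore
$$v_0^2\le C\,v^\top(J_{\mathsf S_+}+J_{\mathsf S_-})v,\qquad v_i^2\le C\,v^\top J_{\mathsf A_i}v+Cx_i^2v_0^2. \tag{7}$$
Summing over $i$ and using $\|x\|\le1/3$ gives $\lambda_{\min}(\sum_kJ_k)\ge c$.

Each arm $k$ involves at most two of the coordinates $x_i$, and $v^\top F_kv\le C\|V_kv\|^2$. Let $\mathcal S_k$ consist of $\mathsf S_+$, $\mathsf S_-$ and the arms $\mathsf A_i$ for those coordinates. Then (7) gives $F_k\preceq C\sum_{j\in\mathcal S_k}J_j$.

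*Lower bound.* Define $x$ by (6) and $x_{i+1}=f_{4/3}(x_i)$. Put
$$\theta^*=3\,(-7/25,\ x),\qquad\theta'=3\,(7/25,\ 4x/3).$$
Both are interior by Lemma 13. All arms except $\mathsf E$ agree. Since $2x_1\le1/H$, the probits of $\mathsf E$ differ by at most $H^{-2^{n-1}}$.

At $\theta^*$, arm $\mathsf S_-$ has mean $0.21$ and $\mathsf S_+$ has negative mean. At $\theta'$ these roles are exchanged. At both points $\mathsf S_0$ has mean $49/(100H)\le0.049$, and the remaining means are at most $3x_1\le0.126$.

The two best arms are thus different, and each leads by at least $0.084>1/12$. Lemma 11 gives $\mathbb E_{\theta^*}[\tau]\ge H^{2^n}L_\delta$. □

**Proof of Theorem 6.** As before, distinct points with equal $t$ are separated by the arms $\mathsf A_i$.

For $t<t'$, arm $\mathsf P_+$ agrees exactly when $(1+t)(1+t')=1$. Write $t'=s\in(0,1/3]$, so that $t=-s/(1+s)$ and $\rho=1+s$. Given $x'=\rho x$, arm $\mathsf P_-$ agrees exactly when
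$$\frac{x_1}2\Big(\frac{1+s}{\sqrt{1-s}}-\frac1{\sqrt{1-t}}\Big)=g(-s)-g(-t). \tag{8}$$
The parenthesis is at least $s$. Since $g(y)^2=4+y^2/(1+y)$,
$$g(-s)^2-g(-t)^2=\frac{4s^3(1+s/2)}{(1-s^2)(1+2s)}\in(0,4s^3].$$
As $g\ge2$, the right side of (8) lies in $(0,s^3]$. So (8) has a unique solution, and it satisfies $0<x_1\le2s^2$. By Lemma 13, the arms $\mathsf B_i$ and $\mathsf E$ cannot all agree. This proves identifiability.

Now take $s=2\epsilon\le1/50$. Define $x_1$ by (8), and put $x_{i+1}=f_\rho(x_i)$ and $x'=\rho x$. By Lemma 13, both points are interior and only $\mathsf E$ disagrees. Its probits differ by at most $(4s^2)^{2^{n-1}}=(4\epsilon)^{2^n}$.

At $(t,x)$, arm $\mathsf P_-$ has mean at least $s/(1+2s)$ and $\mathsf P_+$ has negative mean. At $(t',x')$, arm $\mathsf P_+$ has mean $s/(1+s)$ and $\mathsf P_-$ has negative mean. All other means are at most $6s^2$. Since $s/(1+2s)-6s^2>s/2=\epsilon$, no arm is $\epsilon$-good at both points. Lemma 11 completes the proof. □

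### A.3 The Doubly Exponential Upper Bound

We use the following form of Theorem 1 of Jeronimo et al. (2013).

**Theorem 14 (Jeronimo, Perrucci and Tsigaridas).** *Let $\mathcal X\subset\mathbb R^p$, $p\ge2$, be a compact set defined by $\ell$ non-strict polynomial inequalities, and let $\Psi$ be a polynomial that is positive on $\mathcal X$. Suppose all these polynomials have degree at most an even number $d$ and integer coefficients of absolute value at most $B$. Then*
$$\min_{\mathcal X}\Psi\ge\big(2^{4-p/2}\,d^{\,p}\max\{B,2p+2\ell\}\big)^{-p2^pd^p}.$$

**Proof of Theorem 7.** Let $r=\lceil4/\epsilon\rceil$ and
$$\mathcal P=\{(\theta,\theta')\in\Theta^2:\ r^2\|\theta-\theta'\|^2\ge1\}.$$
Let $\zeta$ be the minimum of $\|z(\theta)-z(\theta')\|_\infty$ on this compact set, attained at $(\theta_0,\theta_0')$.

Write $\xi_k=\gamma_k\lambda_k-\nu_k$, which is affine in $\theta$ with coefficients in $q^{-2}\mathbb Z$. Choose $\sigma_k,\sigma_k'\in\{\pm1\}$ so that
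$$\sigma_kq^2\xi_k(\theta)\ge0,\qquad\sigma_k'q^2\xi_k(\theta')\ge0$$
hold at $(\theta_0,\theta_0')$. Let $\mathcal X$ be the subset of $\mathcal P$ on which these $2K$ inequalities hold. Define
$$\Psi=q^{10}\sum_k\Big(\sigma_k\xi_k(\theta)^2\lambda_k(\theta')-\sigma_k'\xi_k(\theta')^2\lambda_k(\theta)\Big)^2 .$$
This polynomial has degree at most six and integer coefficients of size at most $CKq^{10}$. On $\mathcal X$, with primes denoting evaluation at $\theta'$,
$$\Psi=q^{10}\sum_k(\lambda_k\lambda_k')^2\big(z_k|z_k|-z_k'|z_k'|\big)^2 .$$
Identifiability makes $\Psi$ positive on $\mathcal X$. Since $|z_k|\le4$, we also have $\Psi(\theta_0,\theta_0')\le CKq^{10}\zeta^2$.

Apply Theorem 14 with $p=2m$, $d=6$, $\ell=2K+3$ and $B\le CKq^{10}/\epsilon^2$. It gives
$$CKq^{10}\zeta^2\ge\big(C\,6^{2m}mKq^{10}/\epsilon^2\big)^{-2m\,12^{2m}} .$$
Hence $1/\zeta\le(2Kq/\epsilon)^{2^{Cm}}$. Lemma 12 with $\mathcal S=[K]$ and $Z=4$ finishes the proof. □

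### A.4 Upper Bound for Designed Thresholds

**Proof of Theorem 8.** If $I^\star=0$, then for every $\gamma$ the Jacobian of $z$ has rank less than $m$ throughout $\Theta$. Its rank is constant near an interior point of maximal rank. By the constant rank theorem, $z$ is not injective.

Now suppose $I^\star>0$. Put $R=4m$, and let $Q^\star$ be the supremum in (5).

*Step 1: The supremum is large.* At any parameter and thresholds, $s_k=\gamma_k+\mu_k$ satisfies $|s_k|\le\sqrt2|z_k|+2$. The function $\psi$ is bounded and decays faster than every power. Lemma 4 therefore gives
$$J_k\preceq C(1+s_k^2)^{-2}\,r_k(s_k)r_k(s_k)^\top .$$
In particular $I^\star\le C$. Choose a parameter, thresholds and weights whose information matrix has least eigenvalue at least $I^\star/2$. By the Cauchy–Binet formula,
$$(I^\star/2)^m\le C^m\sum_{|\mathcal S|=m}D_{\mathcal S}(s)^2\prod_{k\in\mathcal S}\frac{w_k}{(1+s_k^2)^2}\le C^m(Q^\star)^2 .$$
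Thus $Q^\star\ge(cI^\star)^{m/2}$.

*Step 2: A maximizer exists and lies in $[-R,R]^m$.* Substitute $s_k=R\tan\varphi_k$. The objective in (5) becomes $|Q_{\mathcal S}(\varphi)|$, where
$$Q_{\mathcal S}(\varphi)=\det\big[R\sin\varphi_k\cos\varphi_k\,b_k-2\cos^2\varphi_k\,a_k\big]_{k\in\mathcal S}.$$
This function is continuous, is $\pi$-periodic in each variable, and vanishes when some $\cos\varphi_k=0$. Hence $Q^\star$ is attained at some $\mathcal S$ and finite $\gamma_{\mathcal S}$.

In a single variable $s_k$, the objective has the form $|\alpha+\beta s_k|/(1+s_k^2/R^2)$, with $(\alpha,\beta)\ne0$ at a maximizer. For $|s_k|>R$ this is strictly less than $(|\alpha|+|\beta|R)/2$, which is its value at one of $\pm R$. So $|\gamma_k|\le R$.

*Step 3: The determinant is large on a cube.* In each variable, $Q_{\mathcal S}$ has the form $\alpha+\beta\cos(2\varphi_k-\varphi_0)$ with $|\beta|\le Q^\star$. Hence $|\partial_kQ_{\mathcal S}|\le2Q^\star$.

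If $\|s-\gamma_{\mathcal S}\|_\infty\le1$, each angle differs from its maximizing value by at most $1/R$. It follows that
$$|D_{\mathcal S}(s)|\ge|Q_{\mathcal S}(\varphi)|\ge(1-2m/R)Q^\star=Q^\star/2 .$$
Each $r_k(s_k)$ has norm at most $4m$. The least singular value of $[r_k(s_k)]_{k\in\mathcal S}$ is therefore at least
$$\sigma=\tfrac12(cI^\star)^{m/2}(4m^{3/2})^{-(m-1)} .$$

*Step 4: Conclusion.* Taking $s_k=\gamma_k+\mu_k(\theta)$ shows that $\sum_kJ_k(\theta)$ is nonsingular. Taking $s_k=\gamma_k+\bar\mu_k$ in (4), and using $u+u'\le3$, gives
$$\max_{k\in\mathcal S}|z_k(\theta)-z_k(\theta')|\ge\frac{\sigma}{3\sqrt m}\,\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\Theta .$$
So the thresholds are identifying. Apply Lemma 12 with $Z=7m$ and $\zeta=\sigma\epsilon/(12\sqrt m)$. The rounding is absorbed because $I^\star\le C$. □

### A.5 Lower Bound for All Thresholds

**Proof of Theorem 9.** For any thresholds, the probit of arm $0$ determines $t$. The probit of arm $k$ then determines $x_k$ from $t$ and $x_{k-1}$. So all thresholds are identifying.

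At a given $\theta$, take $\gamma_k=-\mu_k(\theta)$. Then $|z_k|\le3$, and Lemma 4 gives $J_k\succeq c\,a_ka_k^\top$. Every $v\in\mathbb R^m$ satisfies $v_0=3a_0^\top v$ and $v_k=3M(a_k-a_0)^\top v$ for $k\ge1$. Therefore $\|v\|^2\le CmM^2\sum_k(a_k^\top v)^2$. Uniform weights give $I(\theta)\ge c/(mM)^2$.

Now fix arbitrary thresholds. Put
$$\alpha=\frac1{16n},\qquad r=68nM\epsilon .$$
The constant in the assumption on $\epsilon$ is chosen so that $r\le\alpha/4$.

*Step 1: Choosing $t$.* There is $t\in[-1/4,1/4]$ with
$$|\gamma_k\pm t|\ge\alpha\quad(2\le k\le n),\qquad \prod_{k=2}^n|\gamma_k+t|\ge e^{-5(n-1)}. \tag{9}$$
To see this, draw $t$ uniformly. The first condition fails with probability at most $8(n-1)\alpha<1/2$. For each $k$,
$$\mathbb E\log^+\frac1{|\gamma_k+t|}\le4\int_0^{1/4}\log\frac1y\,dy=1+\log4<\frac52 .$$
By Markov's inequality, the second condition also fails with probability less than $1/2$.

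*Step 2: Choosing $x$.* If $\|x\|_\infty=r$, then $t^2+\|x\|^2<1/9$, so both $(t,\pm x)$ are admissible. The map
$$x\mapsto\big(z_k(t,x)-z_k(t,-x)\big)_{k=2}^n$$
is continuous and odd from $\{x\in\mathbb R^n:\|x\|_\infty=r\}$ to $\mathbb R^{n-1}$. By the Borsuk–Ulam theorem it has a zero $x$. At the points $(t,\pm x)$, all arms other than arm $1$ agree. By (4),
$$x_k=\tfrac M2(\gamma_k+\bar\mu_k)\,x_{k-1},\qquad 2\le k\le n. \tag{10}$$

Write $y_k=x_k/M-tx_{k-1}$. The means at the two points are
$$\mu_k^\pm=t\pm\frac{y_k}{1\pm x_{k-1}}. \tag{11}$$
Since $|y_k|\le5r/4$, we have $|\bar\mu_k-t|\le2r\le\alpha/2$.

*Step 3: Arm 1 is nearly uninformative.* By (9) and (10), $|x_k|\ge\frac M4|\gamma_k+t|\,|x_{k-1}|$. Multiplying these inequalities and using $|x_n|\le r$ gives $|x_1|\le r(4e^5/M)^{n-1}$. The probits of arm $1$ therefore differ by
$$2|x_1|/M\le136\,n\,\epsilon\,(4e^5/M)^{n-1}. \tag{12}$$

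*Step 4: No arm is good at both points.* For $k\ge2$, equation (10) gives $y_k=\frac12(\gamma_k+\bar\mu_k-2t)x_{k-1}$. By (9), $|y_k|\ge\alpha|x_{k-1}|/4$. This also holds for $k=1$, since $x_0=0$. Hence
$$|x_k|/M\le|y_k|+|x_{k-1}|/4\le17n|y_k| ,$$
and $W:=\max_k|y_k|\ge r/(17nM)=4\epsilon$.

Arm $0$ has mean $t$ at both points. By (11),
$$\max_j\mu_j^++\max_j\mu_j^-\ge2t+\frac W{1+r}.$$
On the other hand, every arm satisfies
$$\mu_k^++\mu_k^-=2t-\frac{2y_kx_{k-1}}{1-x_{k-1}^2}\le2t+3rW .$$
Since $r\le1/128$, the two gaps of each arm sum to at least $W/2\ge2\epsilon$. So no arm is $\epsilon$-good at both points.

Lemma 11 and (12) now give the result, because $n-1=m-2$ and $136n\le272^{\,n-1}$. □

### A.6 Necessity of Tail Thresholds

**Proof of Proposition 10.** Let $\eta=4\sqrt{(\log n)/n}$ and $R=1/(36\eta)$. Take $n$ large enough that $R\ge1$, and let $X+iY$ be the unitary matrix from Lemma 15 in Appendix B. Arm $0$ has $\nu_0=t$ and $\lambda_0=1$. For $1\le k\le n$, put
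$$\nu_k=t+(Yx)_k/2,\qquad\lambda_k=1+(Xx)_k/R .$$
Each map has Frobenius norm at most $\sqrt2$, so Assumption 1 holds.

At $(t,0)$ every mean equals $t$. Let $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_n)/R$. By Lemma 4, the matrix $\sum_kJ_k$ is singular at $(t,0)$ exactly when $(\Gamma+(t/R)\mathrm{Id})X-Y$ is singular. Equivalently, $t/R$ is an eigenvalue of $YX^{-1}-\Gamma$.

This fails at $t=0$ when $\Gamma$ is a large multiple of the identity, so $I^\star>0$. If $\|\gamma\|_\infty\le R$, Lemma 15 supplies such a $t$ with $|t|\le9\eta R=1/4$. □

### A.7 The Fisher Hardness of Instance I

Let $k^*$ be the best arm, $\Delta_k$ the gaps, and $v^{(k)}=a_{k^*}-a_k$. Anonymous (2027) define
$$\mathcal H_\epsilon=\sum_{k:\Delta_k\ge\epsilon}\frac1{(\Delta_k-\epsilon)^2\,\mathcal C_k}.$$
Here $\mathcal C_k$ is $(v^{(k)})^\top J_kv^{(k)}$ divided by a quantity that is at most $C$ under Assumption 1 (their equation 50).

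At the parameter $\theta^*$ of Theorem 5, we have $k^*=\mathsf S_-$, $t=-7/25$ and $0<x_i\le0.042$. Compute both $v^{(k)}$ and $\nabla z_k$ in the coordinates $(t,x)$, which changes only constants. Direct differentiation gives these bounds.

| Arm | $\mathsf S_+$ | $\mathsf S_0$ | $\mathsf A_i$ | $\mathsf B_i$ | $\mathsf E$ |
|---|---|---|---|---|---|
| Lower bound on $\langle\nabla z_k,v^{(k)}\rangle$ | $0.3$ | $0.9$ | $1$ | $0.2$ | $1$ |

Hence $\mathcal C_k\ge c$ for every suboptimal arm, and $\mathcal H_{1/20}\le Cm$.

Their design constant $\lambda_1$ is the least eigenvalue of $\sum_k(V_{k^*}-V_k)^\top(V_{k^*}-V_k)$. The arms $\mathsf A_i$ alone contribute the quadratic form
$$\frac19\sum_{i=1}^n\Big[\big(\tfrac{24}{25}v_0+v_i\big)^2+4v_0^2\Big]\ge c\|v\|^2 ,$$
so this constant is at least $c$.

## B AUXILIARY RESULTS

**Lemma 15.** *Let $n$ be sufficiently large and $\eta=4\sqrt{(\log n)/n}$. There is an $n\times n$ unitary matrix $X+iY$, with $X,Y$ real and $X$ invertible, that has the following property. For every real diagonal $\Gamma$ with $\|\Gamma\|_{\rm op}\le1$, the matrix $YX^{-1}-\Gamma$ has an eigenvalue in $[-9\eta,9\eta]$.*

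*Proof.* Let $U=X+iY$ be Haar distributed. Then $UU^\top$ follows the circular orthogonal ensemble (Dyson, 1962). Its eigenvalues have density proportional to $\prod_{j<k}|\omega_j-\omega_k|$ with respect to the uniform probability measure on the torus. The normalizing constant is at least one, because the Vandermonde determinant has a Fourier coefficient of modulus one.

We have $2X=(UU^\top+\mathrm{Id})\bar U$ and $2iY=(UU^\top-\mathrm{Id})\bar U$. Thus $X$ is almost surely invertible. Moreover, $\sigma_{\min}(Y)>\eta$ forces every eigenvalue $\omega=e^{i\beta}$ into the arc
$$|\cos(\beta/2)|\le\varrho:=\sqrt{1-\eta^2}.$$

We bound the Vandermonde determinant on this arc with the classical Chebyshev polynomials $\mathsf T_j$. Put $p_0=1$, $p_{2j+1}=\omega p_{2j}$, and
$$p_{2j}(\omega)=2\varrho^{2j}\omega^j\,\mathsf T_{2j}\big(\cos(\beta/2)/\varrho\big)\qquad(j\ge1).$$
Since $\cos^2(\beta/2)=(\omega+1)^2/(4\omega)$, each $p_j$ is a monic polynomial of degree $j$. On the arc, $|p_j|\le2\varrho^{j-1}$. The Vandermonde determinant equals $\det[p_{j-1}(\omega_k)]_{j,k=1}^n$, so
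$$\Pr(\sigma_{\min}(Y)>\eta)\le n!\,2^n\varrho^{n(n-3)/2}\le(2n)^nn^{-4(n-3)} .$$

For large $n$, the diagonal unitary matrices have an $\eta$-net in operator norm with at most $n^n$ elements. For each fixed such matrix $D$, the product $DU$ is Haar distributed. A union bound therefore yields a $U$ with $X$ invertible and
$$\sigma_{\min}(\operatorname{Im}(DU))\le2\eta\qquad\text{for every diagonal unitary }D.$$

Given $\Gamma=\mathrm{diag}(\tan\varphi_k)$ with $|\varphi_k|\le\pi/4$, take $D=\mathrm{diag}(e^{-i\varphi_k})$. Then $\operatorname{Im}(DU)=\mathrm{diag}(\cos\varphi_k)(Y-\Gamma X)$. So some real unit vector $v$ satisfies $\|(Y-\Gamma X)v\|\le3\eta$.

Since $1\le\|Xv\|+\|Yv\|\le2\|Xv\|+3\eta$, we have $\|Xv\|\ge1/3$ for large $n$. Hence $\sigma_{\min}(YX^{-1}-\Gamma)\le9\eta$. Unitarity gives $X^\top Y=Y^\top X$, so $YX^{-1}-\Gamma$ is symmetric. It therefore has an eigenvalue in $[-9\eta,9\eta]$. □

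## C LIMITATIONS AND FUTURE WORK

The lower bounds are worst-case statements. Instances I and II rely on exact relations between features and thresholds, whereas the bound for Instance III holds for every threshold vector. The upper bounds are proved only for Gaussian rewards, and we make no claim about running time.

Two quantitative gaps remain. We do not determine the constant in the top exponent of Theorem 7. Also, when $1/I^\star$ is polynomial in $m$, our results place the worst-case coefficient of $\epsilon^{-2}\log(1/\delta)$ under the best fixed thresholds only between $e^{\Omega(m)}$ and $e^{O(m^2)}$.
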